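# Nemirovski's inequality for random operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C_w(\mathbb B)$ be the best constant in Nemirovski's inequality with the weak variance, in a finite-dimensional normed space $\mathbb B$. We study this constant for spaces of operators and tensors with the injective norm. We first prove a Chevet inequality that requires no assumption on the covariance. It shows that the constant of a product is comparable to the sum of the constants of its factors, when the factors are a fixed number of $\ell^p$ spaces or Schatten classes. For general factors this is false. For two factors of dimension at most $d$, with constants $k_1$ and $k_2$, we prove that

$$C_w(\mathbb B_1\otimes\mathbb B_2)\le \kappa\Big(k_1+k_2+\big(k_1k_2\,d\ln(2d)\big)^{1/3}\Big).$$

This is optimal, up to a factor of order $(\ln 2d)^{1/3}$, for all $k_1,k_2$ between $\ln(2d)$ and $d$. In particular, two spaces whose Euclidean subspaces have dimension $O(\ln d)$ can have a tensor product with a Euclidean subspace of dimension of order $d^{1/3}$. With the strong variance, the optimal exponent is $1/2$ instead of $1/3$.

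*Keywords and phrases:* Nemirovski's inequality, weak variance, Chevet's inequality, injective tensor product, Dvoretzky dimension.

## 1. Introduction

Let $\mathbb B$ be a nonzero real normed space of finite dimension, and let $\mathcal D$ be the unit ball of its dual. Consider a sum $S_n=X_1+\dots+X_n$ of independent, centered, square-integrable vectors of $\mathbb B$. Its strong and weak variances are

$$V=\sum_{i=1}^n\mathbb E\|X_i\|^2,\qquad v=\mathbb E\sup_{t\in\mathcal D}\sum_{i=1}^n\langle t,X_i\rangle^2 .$$

Write $C_s(\mathbb B)$ and $C_w(\mathbb B)$ for the smallest constants such that every such sum satisfies

$$\mathbb E\|S_n\|^2\le C_s(\mathbb B)\,V,\qquad \mathbb E\|S_n\|^2\le C_w(\mathbb B)\,v. \tag{1.1}$$

Throughout, $\kappa$ is a universal constant whose value may change, $\asymp$ means equivalence up to universal constants, and $\ell^p_d=\ell^p(\mathbb R^d)$.

Nemirovski [17] proved that $C_s(\ell^p_d)\le\kappa\min(p,\ln 2d)$ for $p\ge2$. Dümbgen, van de Geer, Veraar and Wellner [8] refined this result and extended it to other spaces. Massart and Rossignol [16] drew attention to $v$, which can be far smaller than $V$. They obtained $C_w(\mathbb B)\le\kappa\dim\mathbb B$ and $C_w(\ell^\infty_d)\le\kappa\ln(2d)$, and asked about the other $\ell^p$ spaces.

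Classical results answer that question. As we recall in Section 2, $C_w(\mathbb B)$ is equivalent to the Dvoretzky dimension of $\mathbb B$, the largest dimension of a subspace that is 2-isomorphic to a Euclidean space. One finds

$$C_w(\ell^p_d)\asymp\varphi(p,d):=\begin{cases}d,&1\le p\le2,\\ \min(p,\ln 8d)\,d^{2/p},&2<p\le\infty.\end{cases} \tag{1.2}$$

Our subject is the case where the $X_i$ are operators or tensors. We identify $\mathbb B_1\otimes\dots\otimes\mathbb B_r$ with the multilinear forms on $\mathbb B_1^*\times\dots\times\mathbb B_r^*$, and always give it the injective norm

$$\|A\|=\sup_{t_j\in\mathcal D_j}|A(t_1,\dots,t_r)|.$$

For $r=2$ this is the operator norm from $\mathbb B_1^*$ to $\mathbb B_2$. By convexity, the weak variance becomes

$$v=\mathbb E\sup_{t_j\in\mathcal D_j}\sum_{i=1}^nX_i(t_1,\dots,t_r)^2 .$$

The constant of $\ell^\infty_d\otimes\ell^\infty_m$ has order $\ln(2d)+\ln(2m)$, and that of $\ell^2_d\otimes\ell^2_m$ has order $d+m$. Chevet's inequality [5] gives the same additive behavior in all spaces, for Gaussian operators whose covariance is a tensor product. One is led to ask whether

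$$C_w(\mathbb B_1\otimes\mathbb B_2)\le\kappa\big(C_w(\mathbb B_1)+C_w(\mathbb B_2)\big). \tag{1.3}$$

In geometric terms, can a space of operators have much larger Euclidean subspaces than its two factors?

We show that (1.3) holds for the classical spaces. It follows from a Chevet inequality valid for any covariance and any number of factors (Theorem 3.1). For instance, let $p,q\in[1,\infty]$ and let $p'$ be conjugate to $p$. Then sums of independent centered $m\times d$ matrices satisfy

$$\mathbb E\|S_n\|_{\ell^{p'}_d\to\ell^q_m}^2\le\kappa\big(\varphi(p,d)+\varphi(q,m)\big)\,v, \tag{1.4}$$

and the order of the constant is optimal for all $p,q,d,m$. When $p=q=4$ and $m=d$, this order is $\sqrt d$. A net argument gives only $d$, and so does a comparison with the entrywise $\ell^4$ norm.

We then show that (1.3) fails in general, and determine the size of the failure up to a logarithmic factor (Theorems 5.1 and 5.3). For two factors of dimension at most $d$, the missing term is

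$$\big(C_w(\mathbb B_1)\,C_w(\mathbb B_2)\,d\big)^{1/3}. \tag{1.5}$$

Two logarithmic constants can thus produce a constant of order $d^{1/3}$, but no higher power of $d$. For the strong variance, the corresponding power is $d^{1/2}$ (Theorem 5.6).

Many estimates of injective norms assume independent entries; see for example [3, 13]. For arbitrary covariances, the closest results we know are those of Latała [11], Bandeira, Gopi, Jiang, Lucca and Rothvoss [2], and Aden-Ali [1]. They concern Euclidean balls or $\ell^p$ balls with $p\ge2$, and involve several variance parameters. The difficult case of (1.4) concerns balls with exponents below 2, and only $v$ is allowed. We have not found (1.4), or the failure of (1.3), in the literature.

Our proof of Theorem 3.1 perturbs each argument of the tensor at random and pays an entropy cost. This idea comes from the PAC-Bayesian method of Catoni and Giulini [4], also used in [1]. Here convex duality provides a perturbation adapted to each norm, and we realize it by Poisson sampling, in the manner of Maurey's empirical method.

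Section 2 collects standard tools. Section 3 proves the Chevet inequality, and Section 4 applies it to classical spaces. Section 5 treats arbitrary factors, and Section 6 lists what remains open. A random construction is verified in the appendix.

## 2. Some Gaussian tools

We write $|\cdot|$ for the Euclidean norm, $(g_i)$ for independent standard Gaussian variables, and $(\varepsilon_i)$ for independent signs. Given multilinear forms $A_1,\dots,A_n$, we denote by $A$ the $\mathbb R^n$-valued form with these coordinates.

Let $\mathcal K(\mathbb B)$ be the compact convex set of nonnegative quadratic forms $\Sigma$ on $\mathbb B^*$ such that $\Sigma(t)\le\|t\|^2$ for all $t$. For any nonnegative quadratic form $\Sigma$, let $G_\Sigma$ be the centered Gaussian vector of $\mathbb B$ with $\mathbb E\langle t,G_\Sigma\rangle^2=\Sigma(t)$. Put

$$k_w(\mathbb B)=\sup_{\Sigma\in\mathcal K(\mathbb B)}\mathbb E\|G_\Sigma\|^2,\qquad k_s(\mathbb B)=\sup\Big\{\mathbb E\Big\|\sum_i g_ix_i\Big\|^2:\sum_i\|x_i\|^2\le1\Big\}.$$

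**Lemma 2.1.** *One has $1\le k_w\le C_w\le2\pi k_w$ and $1\le k_s\le C_s\le2\pi k_s$.*

*Proof.* Symmetrization and Jensen's inequality give $\mathbb E\|S_n\|^2\le2\pi\,\mathbb E\|\sum g_iX_i\|^2$. Conditioning on the $X_i$ proves the upper bounds. Conversely, replace each $g_ix_i$ by $N$ independent copies of $\varepsilon x_i/\sqrt N$. The variances $v$ and $V$ do not depend on $N$, so the central limit theorem gives $k_w\le C_w$ and $k_s\le C_s$. A single unit vector shows that $k_w,k_s\ge1$. □

By the Gaussian form of Milman's theorem, $k_w(\mathbb B)$ is equivalent to the Dvoretzky dimension of $\mathbb B$; see [9] and [18, Chapter 4]. We use this fact only to interpret the results.

Call a real variable $Y$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{uY}\le e^{u^2\sigma^2/2}$ for all real $u$. The maximum of $N$ such variables has expectation at most $\sigma\sqrt{2\ln N}$. A $\sigma$-Lipschitz function of $(g_i)$ has variance at most $\sigma^2$, and is $\sigma$-sub-Gaussian once centered [15].

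We need three further standard results.

**Lemma 2.2** (Net bound). *Let $Y$ be a random multilinear form on a product of at most three Euclidean spaces, of total dimension $D$. Suppose that its value at any fixed unit vectors is $\sigma$-sub-Gaussian. Then, for $u\ge0$,*

$$\mathbb P\big(\|Y\|>\kappa\sigma\sqrt{D+u}\big)\le e^{-u}.$$

Indeed, $\|Y\|$ is at most twice the maximum of $|Y|$ over a product of $1/6$-nets with at most $13^D$ points.

**Lemma 2.3** (Sudakov's inequality [14, Theorem 3.18]). *Let $\Sigma$ be a nonnegative quadratic form on $\mathbb B^*$ and let $J\ge1$. There is a Borel map $\pi:\mathcal D\to\mathcal D$ with at most $e^J$ values such that*

$$\Sigma(t-\pi(t))\le\frac{\kappa\,\mathbb E\|G_\Sigma\|^2}{J}\qquad\text{for all }t\in\mathcal D.$$

**Lemma 2.4** (Noncommutative Khintchine inequality [19, Theorem 4.1.1]). *Let $B_i$ be matrices of a common size, with at most $d$ rows and $d$ columns. If $\sum B_iB_i^\top\preceq\lambda I$ and $\sum B_i^\top B_i\preceq\lambda I$, then*

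$$\mathbb E\Big\|\sum_i g_iB_i\Big\|_{\rm op}\le\sqrt{2\lambda\ln(2d)}.$$

## 3. The covariance does not matter

Chevet's inequality involves the Gaussian widths of the index sets. We first define a substitute for the Gaussian width in a normed space.

Consider a random pair $(Z,\Sigma)$ with finitely many values in $\mathbb B\times\mathcal K(\mathbb B)$. Call it *admissible* if

$$\mathbb E\exp\Big(\langle\theta,Z\rangle-\tfrac12\Sigma(\theta)\Big)\le1\qquad\text{for all }\theta\in\mathbb B^*. \tag{3.1}$$

This is the usual assumption in the theory of self-normalized processes [6]. It implies that

$$\langle\theta,Z\rangle\text{ is }\|\theta\|\text{-sub-Gaussian for every }\theta\in\mathbb B^*. \tag{3.2}$$

For a nonempty compact symmetric set $T\subset\mathbb B^*$, define

$$R(T)=\max_{t\in T}\|t\|,\qquad w(T)=\sup_{(Z,\Sigma)\text{ admissible}}\ \mathbb E\sup_{t\in T}\langle t,Z\rangle .$$

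By (3.2), $w(T)$ is finite. The pairs $(\varepsilon x,\langle\cdot,x\rangle^2)$ with $\|x\|=1$ show that $w(T)\ge R(T)$.

**Theorem 3.1.** *Let $T_j\subset\mathbb B_j^*$, $1\le j\le r$, be nonempty compact symmetric sets. Let $X_1,\dots,X_n$ be independent, centered and square-integrable in $\mathbb B_1\otimes\dots\otimes\mathbb B_r$, with weak variance $v$. Then*

$$\Big(\mathbb E\sup_{t_j\in T_j}S_n(t_1,\dots,t_r)^2\Big)^{1/2}\le108\,\sqrt v\ \sum_{j=1}^rw(T_j)\prod_{l\ne j}R(T_l).$$

In a Euclidean space, (3.2) and the majorizing measure theorem [14, Chapter 12] bound $w(T)$ by a constant times the Gaussian width of $T$. Theorem 3.1 therefore contains Chevet's upper bound, up to a constant.

The proof rests on the following representation of a random point of $T$.

**Lemma 3.2.** *Let $\Omega$ be a finite probability space with positive masses, let $\tau:\Omega\to T$, and assume $w(T)>0$. There are a finite set $\Theta\subset\mathbb B^*$ and positive random variables $(\mu_\theta)_{\theta\in\Theta}$ on $\Omega$ such that*

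$$\sum_{\theta\in\Theta}\mu_\theta\,\theta=\tau \tag{3.3}$$

*and*

$$\mathbb E\sum_{\theta\in\Theta}\mu_\theta\ln\frac{\mu_\theta}{\mathbb E\mu_\theta}+\frac12\,\mathbb EQ\le2w(T),\qquad\text{where } Q=\max_{\Sigma\in\mathcal K(\mathbb B)}\sum_{\theta\in\Theta}\mu_\theta\,\Sigma(\theta). \tag{3.4}$$

*Both terms on the left of (3.4) are nonnegative.*

*Proof.* For $(Z,\Sigma)\in\mathbb B^\Omega\times\mathcal K(\mathbb B)^\Omega$, let $\Phi_\theta(Z,\Sigma)$ be the left side of (3.1). It is a convex function of the pair.

Let $\Theta$ range over the finite subsets of $\mathbb B^*\setminus\{0\}$ that contain a fixed basis and its opposite. The constraints $\Phi_\theta\le1$, $\theta\in\Theta$, define a compact convex set $\mathcal A_\Theta$. The intersection of all these sets consists of admissible pairs, and such pairs satisfy $\mathbb E\langle\tau,Z\rangle\le w(T)$. By compactness, we can fix $\Theta$ so that

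$$\max_{\mathcal A_\Theta}\mathbb E\langle\tau,Z\rangle\le2w(T).$$

Let $(Z,\Sigma)$ attain this maximum. All the constraints are strict at $(0,\Sigma_0)$ when $\Sigma_0\in\mathcal K(\mathbb B)$ is positive definite. The Kuhn–Tucker theorem thus gives multipliers $a_\theta\ge0$ such that $(Z,\Sigma)$ maximizes

$$\mathbb E\langle\tau,Z\rangle-\sum_\theta a_\theta\Phi_\theta(Z,\Sigma)$$

over $\mathbb B^\Omega\times\mathcal K(\mathbb B)^\Omega$, and such that $\Phi_\theta(Z,\Sigma)=1$ whenever $a_\theta>0$. Discard the $\theta$ with $a_\theta=0$ and set

$$\mu_\theta=a_\theta\exp\Big(\langle\theta,Z\rangle-\tfrac12\Sigma(\theta)\Big),$$

so that $\mathbb E\mu_\theta=a_\theta$.

Differentiation in $Z(\omega)$ gives (3.3). The first-order condition in $\Sigma(\omega)$ gives $Q=\sum_\theta\mu_\theta\Sigma(\theta)$ at each point of $\Omega$. The left side of (3.4) is therefore equal to

$$\mathbb E\sum_\theta\mu_\theta\langle\theta,Z\rangle=\mathbb E\langle\tau,Z\rangle\le2w(T).$$

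Finally, $Q\ge0$, and the entropy term is nonnegative by Jensen's inequality. □

*Proof of Theorem 3.1.* By homogeneity we may assume that $R(T_j)=1$ for all $j$. Put $W=\sum_jw(T_j)\ge1$. By symmetrization and conditioning, it is enough to consider

$$S=\sum_i\varepsilon_iA_i,\qquad |A(t_1,\dots,t_r)|\le\prod_j\|t_j\|,$$

with deterministic $A_i$, and to prove that $M=\sup_{t_j\in T_j}S(t_1,\dots,t_r)$ satisfies $\|M\|_{L^2}\le54W$.

For each $\varepsilon\in\{-1,1\}^n$, choose a maximizer $(\tau_1,\dots,\tau_r)$. Lemma 3.2, applied to $\tau_j$, provides $\Theta_j$, $\mu_{j,\theta}$ and $Q_j$. Put $\lambda=32W$. Conditionally on $\varepsilon$, let $N_{j,\theta}$ be independent Poisson variables with means $\lambda\mu_{j,\theta}(\varepsilon)$, and set

$$\xi_j=\frac1\lambda\sum_{\theta\in\Theta_j}N_{j,\theta}\,\theta,\qquad \xi=(\xi_1,\dots,\xi_r).$$

Given $\varepsilon$, the $\xi_j$ are independent with means $\tau_j$. Hence

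$$\mathbb E[S(\xi)\mid\varepsilon]=M. \tag{3.5}$$

Moreover, for every $\Sigma\in\mathcal K(\mathbb B_j)$,

$$\mathbb E[\Sigma(\xi_j)\mid\varepsilon]=\Sigma(\tau_j)+\frac1\lambda\sum_\theta\mu_{j,\theta}\Sigma(\theta)\le1+\frac{Q_j}\lambda. \tag{3.6}$$

It follows by induction on $j$ that, for all $t_{j+1},\dots,t_r$,

$$\mathbb E\big[\,|A(\xi_1,\dots,\xi_j,t_{j+1},\dots,t_r)|^2\mid\varepsilon\big]\le\prod_{l\le j}\Big(1+\frac{Q_l}\lambda\Big)\prod_{l>j}\|t_l\|^2 .$$

Indeed, the left side at step $j-1$ is a nonnegative quadratic form in $t_j$, bounded by a multiple of $\|t_j\|^2$, so (3.6) applies to it. On the event $\Omega_0=\{\sum_jQ_j\le\lambda\}$, which depends only on $\varepsilon$, we obtain

$$\mathbb E\big[\,|A(\xi)|^2\mid\varepsilon\big]\le e. \tag{3.7}$$

By (3.4) and Markov's inequality, $\mathbb P(\Omega_0^c)\le4W/\lambda=1/8$.

Let $P$ be the law of $(\varepsilon,N)$. Let $P'$ be the law under which $\varepsilon$ is uniform and the $N_{j,\theta}$ are Poisson with means $\lambda\mathbb E\mu_{j,\theta}$, all these variables being independent. The relative entropy between Poisson laws of means $a$ and $b$ is $a\ln(a/b)-a+b$. So (3.4) gives

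$$\mathrm{KL}(P,P')\le2\lambda W=64W^2 .$$

For $u>0$, consider

$$f=\mathbf 1_{\Omega_0}\Big(uS(\xi)-\frac{u^2}2|A(\xi)|^2\Big).$$

Under $P'$ the signs are independent of $\xi$, and Hoeffding's inequality gives $\mathbb E_{P'}e^f\le2$. We now use the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P,P')+\ln\mathbb E_{P'}e^f$. With (3.5) and (3.7), it yields

$$u\,\mathbb E[M\mathbf 1_{\Omega_0}]\le64W^2+\ln2+\frac{eu^2}2 .$$

The choice $u=7W$ gives $\mathbb E[M\mathbf 1_{\Omega_0}]\le19W$.

Finally, $M$ is a seminorm of a Rademacher sum, so $\|M\|_{L^2}\le\sqrt2\,\mathbb EM$ by [12]. Using Cauchy–Schwarz on $\Omega_0^c$,

$$\|M\|_{L^2}\le\sqrt2\Big(19W+\frac{\|M\|_{L^2}}{\sqrt8}\Big),$$

whence $\|M\|_{L^2}\le54W$. □

## 4. The case of classical factors

Taking $T_j=\mathcal D_j$ in Theorem 3.1 gives

$$C_w(\mathbb B_1\otimes\dots\otimes\mathbb B_r)\le\kappa\Big(\sum_{j=1}^rw(\mathcal D_j)\Big)^2. \tag{4.1}$$

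It remains to estimate $w(\mathcal D)$ in a single space. We write $S^p_d$ for the space of $d\times d$ matrices with the Schatten $p$-norm.

**Proposition 4.1.** *Let $1\le p\le\infty$.*

1. *In every space, $w(\mathcal D)^2\le\kappa\dim\mathbb B$.*
2. *If $\mathbb B=\ell^p_d$, then $w(\mathcal D)^2\asymp C_w(\mathbb B)\asymp\varphi(p,d)$.*
3. *If $\mathbb B=S^p_d$, then $w(\mathcal D)^2\asymp C_w(\mathbb B)\asymp d^{1+\min(1,2/p)}$.*
4. *If $\mathbb B$ has dimension $d$ and a 1-unconditional basis, then $w(\mathcal D)^2\le8\ln(2d^2)\,C_w(\mathbb B)$.*

*Proof.* Let $(Z,\Sigma)$ be admissible. Statement 1 follows from (3.2) and a $1/2$-net of $\mathcal D$ with at most $5^{\dim\mathbb B}$ points. It gives the upper bounds on $w(\mathcal D)$ in statements 2 and 3 when $p\le2$.

Suppose $p>2$. In $\ell^p_d$, put $q=\min(p,\ln8d)$. Applying (3.2) to each coordinate,

$$\mathbb E\|Z\|_p\le\Big(\sum_j\mathbb E|Z_j|^q\Big)^{1/q}\le\kappa\sqrt q\,d^{1/q}\le\kappa\sqrt{\varphi(p,d)}.$$

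In $S^p_d$, Lemma 2.2 gives $\mathbb E\|Z\|\le d^{1/p}\,\mathbb E\|Z\|_{\rm op}\le\kappa d^{1/2+1/p}$.

By (4.1) with $r=1$, we have $C_w\le\kappa w(\mathcal D)^2$. For the matching lower bounds on $C_w$, apply Lemma 2.1 to a standard Gaussian vector or matrix $G$. In both cases

$$\sup_{t\in\mathcal D}\mathbb E\langle t,G\rangle^2=\max(1,d^{2/p-1}).$$

Classically, $\mathbb E\|G\|^2$ has order $\min(p,\ln8d)\,d^{2/p}$ in $\ell^p_d$, and order $d^{1+2/p}$ in $S^p_d$. This proves statements 2 and 3.

For statement 4, normalize the basis $(e_j)$ and put $a_j=\Sigma(e_j^*)^{1/2}\le1$. For $t=\sum t_je_j^*\in\mathcal D$,

$$\sum_ja_j^2t_j^2=\mathbb E_\varepsilon\,\Sigma\Big(\sum_j\varepsilon_jt_je_j^*\Big)\le1 .$$

For each value of $\Sigma$, inequality (1.1) applied to the vectors $\varepsilon_ja_je_j$ thus gives $\|\sum a_je_j\|^2\le C_w$.

We now use the method of mixtures [6]. Integrate (3.1) at $\theta=ue_j^*$, where $u$ is centered Gaussian with variance $d^2$. This gives

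$$\mathbb E\exp\frac{Z_j^2}{2(a_j^2+d^{-2})}\le\sqrt{1+d^2}\le2d .$$

Consequently $Y=\max_j|Z_j|/(a_j+d^{-1})$ satisfies $\mathbb EY^2\le2\ln(2d^2)$. By unconditionality, $\|Z\|\le Y(\sqrt{C_w}+1)$, which proves statement 4. □

Each factor embeds isometrically in the tensor product. By the Hahn–Banach theorem, such an embedding preserves the weak variance. Together with (4.1), this gives the following result, which contains (1.4).

**Corollary 4.2.** *Suppose that each $\mathbb B_j$ is an $\ell^p$ space or a Schatten class, with any exponent in $[1,\infty]$ and any finite dimension. Then*

$$\max_jC_w(\mathbb B_j)\le C_w(\mathbb B_1\otimes\dots\otimes\mathbb B_r)\le\kappa\Big(\sum_{j=1}^r\sqrt{C_w(\mathbb B_j)}\Big)^2 .$$

*If instead each $\mathbb B_j$ has a 1-unconditional basis and dimension at most $d$, the same holds with $\kappa\ln(2d)$ in place of $\kappa$.*

Formula (1.2) also locates the threshold asked about in [16, Section 6]. For $X_i=\varepsilon_ie_i$, $i\le d$, in $\ell^p_d$ with $p\ge2$, one has $V=d$ and $v=1$. For every fixed $p>2$, the weak variance bound can therefore beat the strong one by a power of $d$.

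## 5. Arbitrary finite-dimensional factors

### 5.1. A cube-root bound

**Theorem 5.1.** *If $\mathbb B_1$ and $\mathbb B_2$ have dimension at most $d$, then*

$$C_w(\mathbb B_1\otimes\mathbb B_2)\le\kappa\Big(C_w(\mathbb B_1)+C_w(\mathbb B_2)+\big(C_w(\mathbb B_1)C_w(\mathbb B_2)\,d\ln(2d)\big)^{1/3}\Big).$$

We shall approximate the two functionals at which a Gaussian form attains its norm. The approximation errors depend on the form and on each other. The next lemma bounds the cost of this dependence.

**Lemma 5.2.** *Let $G=\sum g_iA_i$ be a Gaussian bilinear form on two spaces of dimension at most $d$. Let $x,y$ be square-integrable random vectors in these spaces, depending on $G$ and on each other in any way. Put $H^2=\mathbb E|A(x,\tilde y)|^2$, where $\tilde y$ has the law of $y$ and is independent of $x$. Then, with probability at least $3/4$,*

$$|G(x,y)|\le\kappa H\sqrt{d\ln(2d)}.$$

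*Proof.* Restrict the forms to the linear spans of the supports of $x$ and $y$. Choose coordinates in which $\mathbb Exx^\top=I$ and $\mathbb Eyy^\top=I$. Then $H^2=\sum_i\operatorname{tr}(A_iA_i^\top)$, and we may assume $H>0$. Put $\lambda=H^2/d$ and

$$U_1=I+\frac1\lambda\sum_iA_iA_i^\top,\qquad U_2=I+\frac1\lambda\sum_iA_i^\top A_i,\qquad B_i=U_1^{-1/2}A_iU_2^{-1/2}.$$

Since $U_1,U_2\succeq I$, we have $\sum B_iB_i^\top\preceq\lambda I$ and $\sum B_i^\top B_i\preceq\lambda I$. Also,

$$|G(x,y)|\le\Big\|\sum_ig_iB_i\Big\|_{\rm op}\cdot\big(|U_1^{1/2}x|\,|U_2^{1/2}y|\big).$$

By Lemma 2.4, the first factor has expectation at most $\sqrt{2\lambda\ln(2d)}$. The second has expectation at most $(\operatorname{tr}U_1\operatorname{tr}U_2)^{1/2}\le2d$. Each factor exceeds eight times its bound with probability at most $1/8$. □

*Proof of Theorem 5.1.* Put $k_j=k_w(\mathbb B_j)$. By Lemma 2.1, it is enough to bound $\mathbb E\|G\|^2$ when

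$$G=\sum_ig_iA_i,\qquad|A(x,y)|\le\|x\|\,\|y\|.$$

Choose $(s,t)\in\mathcal D_1\times\mathcal D_2$, measurably in $G$, with $G(s,t)=\|G\|$. Fix $J\ge1$.

We first approximate $t$ for all covariances at once. Let $\Pi$ be the set of Borel maps $\mathcal D_2\to\mathcal D_2$ with at most $e^J$ values. By Lemma 2.3,

$$\sup_{\Sigma\in\mathcal K(\mathbb B_2)}\ \inf_{\pi\in\Pi}\ \mathbb E\,\Sigma(t-\pi(t))\le\frac{\kappa k_2}J .$$

The expectation is a bilinear pairing between $\Sigma$ and $\mathbb E(t-\pi(t))^{\otimes2}$. Apply the minimax theorem to $\mathcal K(\mathbb B_2)$ and the closed convex hull of these second moments, which are both compact. After doubling $\kappa$, the bound is achieved by a finite convex combination. There is thus a random map $\pi_2\in\Pi$, independent of $G$, such that $t'=t-\pi_2(t)$ satisfies

$$\mathbb E\,\Sigma(t')\le\frac{\kappa k_2}J\qquad\text{for all }\Sigma\in\mathcal K(\mathbb B_2). \tag{5.1}$$

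Next we approximate $s$. For deterministic $x\in\mathbb B_1^*$, put $\Sigma_1(x)=\mathbb E|A(x,t')|^2$. By (5.1),

$$\Sigma_1(x)\le\frac{\kappa k_2}J\|x\|^2,\qquad\text{hence}\qquad\mathbb E\|G_{\Sigma_1}\|^2\le\frac{\kappa k_1k_2}J .$$

Lemma 2.3 gives a deterministic map $\pi_1:\mathcal D_1\to\mathcal D_1$, with at most $e^J$ values, such that $s'=s-\pi_1(s)$ always satisfies $\Sigma_1(s')\le\kappa k_1k_2/J^2$. The parameter of Lemma 5.2 for the pair $(s',t')$ is therefore

$$H^2=\mathbb E\,\Sigma_1(s')\le\frac{\kappa k_1k_2}{J^2}. \tag{5.2}$$

Since $\|s'\|\le2$,

$$\|G\|=G(\pi_1(s),t)+G(s',\pi_2(t))+G(s',t')\le M_1+2M_2+|G(s',t')|,$$

where

$$M_1=\max_{x\in\pi_1(\mathcal D_1)}\|G(x,\cdot)\|,\qquad M_2=\max_{y\in\pi_2(\mathcal D_2)}\|G(\cdot,y)\|.$$

For fixed $x\in\mathcal D_1$, the variable $\|G(x,\cdot)\|$ is a 1-Lipschitz function of $(g_i)$ with mean at most $\sqrt{k_2}$. Thus $\mathbb EM_1\le\sqrt{k_2}+\sqrt{2J}$. In the same way, conditioning on $\pi_2$, we get $\mathbb EM_2\le\sqrt{k_1}+\sqrt{2J}$.

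By Markov's inequality, Lemma 5.2 and (5.2), with probability at least $1/2$,

$$\|G\|\le\kappa\Big(\sqrt{k_1}+\sqrt{k_2}+\sqrt J+\frac{\sqrt{k_1k_2\,d\ln(2d)}}J\Big).$$

As $\mathsf{Var}\|G\|\le1$, the same bound holds for $(\mathbb E\|G\|^2)^{1/2}$ with a larger $\kappa$. Take $J=1+(k_1k_2\,d\ln2d)^{1/3}$. □

### 5.2. The exponent 1/3 is attained

**Theorem 5.3.** *Let $d\ge1$ be an integer and let $k_1,k_2\in[\ln(2d),d]$. There are spaces $\mathbb B_1,\mathbb B_2$ of dimension at most $d$ such that $C_w(\mathbb B_j)\le\kappa k_j$ for $j=1,2$, and*

$$C_w(\mathbb B_1\otimes\mathbb B_2)\ge\kappa^{-1}\Big(k_1+k_2+(k_1k_2d)^{1/3}\Big).$$

The spaces are random, in the tradition of Gluskin [10]. Their norms are maxima of exponentially many functionals, so a union bound cannot show that their constants are small. We use instead the fact that few of these functionals can be large at the same point. The following lemma is related to the multiple peaks property of Gaussian fields [7].

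**Lemma 5.4.** *Let $m\ge1$ be an integer and let $(s_\alpha)$ be a finite family in $\mathbb R^d$. Suppose that $\sum_{\alpha\in I}\langle s_\alpha,x\rangle^2\le K^2|x|^2$ for all $x$ and all sets $I$ of at most $m$ indices. If $X$ is a centered Gaussian vector with $\mathbb E\langle s_\alpha,X\rangle^2\le1$ for all $\alpha$, then*

$$\mathbb E\max_\alpha\langle s_\alpha,X\rangle^2\le\kappa\Big(\ln(2m)+\frac{K^2\,\mathbb E|X|^2}m\Big).$$

*Proof.* Put $N(x)=\max_\alpha|\langle s_\alpha,x\rangle|$. The set

$$I(x)=\{\alpha:|\langle s_\alpha,x\rangle|>K|x|/\sqrt m\}$$

has fewer than $m$ elements. Let $X'$ be an independent copy of $X$. Considering separately the indices inside and outside $I(X)$, we find

$$N(X+X')\le\max\big(N(X),N(X')\big)+\max_{\alpha\in I(X)}|\langle s_\alpha,X'\rangle|+\frac{K|X|}{\sqrt m},$$

where an empty maximum is zero.

The left side has mean $\sqrt2\,\mathbb EN(X)$. Since $\mathsf{Var}\,N(X)\le1$, the first term on the right has mean at most $\mathbb EN(X)+1$. Conditionally on $X$, the second has mean at most $\sqrt{2\ln(2m)}$. Hence

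$$(\sqrt2-1)\,\mathbb EN(X)\le1+\sqrt{2\ln(2m)}+\frac{K\,\mathbb E|X|}{\sqrt m}.$$

A second use of the variance bound completes the proof. □

The next proposition supplies the functionals. It is proved in the appendix. For matrices $A_i$, write $A_i(x,y)=x^\top A_iy$ and $A_h=\sum h_iA_i$. The canonical basis of $\mathbb R^d$ is $(e_a)$.

**Proposition 5.5.** *There is a universal constant $K$ with the following property. Let $d\ge100$ and $\ln(2d)\le n\le d$ be integers, and put $m=\lceil d/n\rceil$. There are $d\times d$ matrices $A_1,\dots,A_n$ with entries $\pm1$, and unit vectors $s_\varepsilon\in\mathbb R^d$ indexed by $\varepsilon\in\{-1,1\}^n$, such that, with*

$$t_\varepsilon=\frac{A_\varepsilon^\top s_\varepsilon}{\sqrt{nd}},$$

*the following statements hold.*

- **(a)** *$\|A_h\|_{\rm op}\le K\sqrt d\,|h|$ for all $h\in\mathbb R^n$. In particular, $|t_\varepsilon|\le K$ and $|A(x,y)|\le K\sqrt d\,|x|\,|y|$.*
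- **(b)** *For all $x$ and all sets $I$ of at most $m$ sign vectors, both $\sum_{\varepsilon\in I}\langle s_\varepsilon,x\rangle^2$ and $\sum_{\varepsilon\in I}\langle t_\varepsilon,x\rangle^2$ are at most $K^2|x|^2$.*
- **(c)** *$|A(e_a,t_\varepsilon)|\le K\sqrt n$ and $|A(s_\varepsilon,e_a)|\le K\sqrt n$ for all $a,\varepsilon$.*
- **(d)** *$|A_i(s_{\varepsilon'},t_\varepsilon)|\le K(\sqrt{d/n}+\sqrt n)$ for all $i,\varepsilon,\varepsilon'$.*
- **(e)** *$2^{-n}\sum_\varepsilon|t_\varepsilon|^2\ge1/2$.*

Observe that $A_\varepsilon(s_\varepsilon,t_\varepsilon)=\sqrt{nd}\,|t_\varepsilon|^2$. Suppose two norms on $\mathbb R^d$ are such that $\mathcal D_1$ contains all the $s_\varepsilon$ and $\mathcal D_2$ contains all the $t_\varepsilon$. Then (e) gives

$$\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|^2\ge\frac{nd}4 . \tag{5.3}$$

*Proof of Theorem 5.3.* If $d<100$, take both spaces equal to $\mathbb R$. Otherwise put $n=\lfloor(k_1k_2d)^{1/3}\rfloor$. If $n<\max(k_1,k_2)$, the Euclidean spaces of dimensions $\lceil k_1\rceil$ and $\lceil k_2\rceil$ have the required properties.

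We may thus assume that $\ln(2d)\le k_j\le n\le d$. Apply Proposition 5.5 and put $L_j=\sqrt{n/k_j}$. Then

$$L_1,L_2\ge1,\qquad nL_1^2L_2^2\le d. \tag{5.4}$$

Define $\mathbb B_1$ and $\mathbb B_2$ as $\mathbb R^d$ with the norms

$$\|x\|_{\mathbb B_1}=\max\Big(\max_\varepsilon|\langle s_\varepsilon,x\rangle|,\ L_1\|x\|_\infty\Big),\qquad\|y\|_{\mathbb B_2}=\max\Big(\max_\varepsilon|\langle t_\varepsilon,y\rangle|,\ L_2\|y\|_\infty\Big).$$

We first bound their constants. Let $X=G_\Sigma$ with $\Sigma\in\mathcal K(\mathbb B_1)$. Each $\langle s_\varepsilon,X\rangle$ and each $L_1X_a$ has variance at most 1. Hence

$$L_1^2\,\mathbb E\|X\|_\infty^2\le\kappa\ln(2d),\qquad\frac{\mathbb E|X|^2}m\le\frac d{mL_1^2}\le k_1 .$$

By (b) and Lemma 5.4, $\mathbb E\|X\|_{\mathbb B_1}^2\le\kappa k_1$. So $C_w(\mathbb B_1)\le\kappa k_1$, and likewise $C_w(\mathbb B_2)\le\kappa k_2$.

Now consider the weak variance of $\sum\varepsilon_iA_i$. The ball $\mathcal D_1$ is the convex hull of the points $\pm s_\varepsilon$ and $\pm L_1e_a$, and similarly for $\mathcal D_2$. There are thus four kinds of pairs to check. By (a), (c) and (5.4),

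$$\begin{aligned}
|A(s_{\varepsilon'},t_\varepsilon)|^2&\le K^4d, & |A(L_1e_a,t_\varepsilon)|^2&\le K^2nL_1^2\le K^2d,\\
|A(L_1e_a,L_2e_b)|^2&=nL_1^2L_2^2\le d, & |A(s_\varepsilon,L_2e_b)|^2&\le K^2nL_2^2\le K^2d .
\end{aligned}$$

Thus $v\le\kappa d$, and (5.3) gives $C_w(\mathbb B_1\otimes\mathbb B_2)\ge n/\kappa$. □

With $k_1=k_2=\ln(2d)$, both factors have Dvoretzky dimension $O(\ln d)$. Their tensor product has Dvoretzky dimension at least $\kappa^{-1}d^{1/3}(\ln d)^{2/3}$.

### 5.3. Back to the strong variance

The same tools apply to Nemirovski's original inequality, but the exponent changes.

**Theorem 5.6.** *If $\mathbb B_1$ and $\mathbb B_2$ have dimension at most $d$, then*

$$C_s(\mathbb B_1\otimes\mathbb B_2)\le\kappa\Big(C_s(\mathbb B_2)+\sqrt{C_s(\mathbb B_1)\,d\ln(2d)}\Big).$$

*For every $d$, there are two such spaces with $C_s(\mathbb B_j)\le\kappa\ln(2d)$ and $C_s(\mathbb B_1\otimes\mathbb B_2)\ge\kappa^{-1}\sqrt d$.*

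*Proof.* Let $G=\sum g_iA_i$ with $\sum\|A_i\|^2\le1$, and choose a maximizer $(s,t)$ as before. This time we approximate only $s$.

Put $\Sigma_1(x)=\mathbb E|A(x,t)|^2$. By Carathéodory's theorem, $\mathbb E(t\otimes t)$ is a finite convex combination $\sum p_l\,t_l\otimes t_l$ with $t_l\in\mathcal D_2$. So $\Sigma_1$ is the covariance of the Gaussian sum built on the vectors $\sqrt{p_l}\,A_i(\cdot,t_l)$. Their squared norms add up to at most 1, hence $\mathbb E\|G_{\Sigma_1}\|^2\le k_s(\mathbb B_1)$.

For $J\ge1$, take $\pi_1$ from Lemma 2.3, and define $s'$ and $M_1$ as before. We have

$$\|G\|\le M_1+|G(s',t)|,\qquad\mathbb EM_1\le\sqrt{k_s(\mathbb B_2)}+\sqrt{2J}.$$

Lemma 5.2 applies to $(s',t)$ with $H^2\le\kappa k_s(\mathbb B_1)/J$. As in the proof of Theorem 5.1, we deduce that

$$\mathbb E\|G\|^2\le\kappa\Big(k_s(\mathbb B_2)+J+\frac{k_s(\mathbb B_1)\,d\ln(2d)}J\Big).$$

The choice $J=1+\sqrt{k_s(\mathbb B_1)\,d\ln(2d)}$ proves the upper bound.

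For the example we may assume $d\ge100$. Apply Proposition 5.5 with $n=\lceil\sqrt d\rceil$, and set

$$\|x\|_{\mathbb B_1}=\max\Big(\max_\varepsilon|\langle s_\varepsilon,x\rangle|,\ \frac{|x|}{\sqrt n}\Big),\qquad\|y\|_{\mathbb B_2}=\max\Big(\max_\varepsilon|\langle t_\varepsilon,y\rangle|,\ \frac{|y|}{\sqrt n}\Big).$$

If $\sum\|x_i\|_{\mathbb B_j}^2\le1$, then Lemma 5.4 applies to $X=\sum g_ix_i$, and $\mathbb E|X|^2\le n\le4m$. Hence $C_s(\mathbb B_j)\le\kappa\ln(2d)$.

The ball $\mathcal D_1$ is the convex hull of the $\pm s_\varepsilon$ and the Euclidean ball of radius $n^{-1/2}$, and similarly for $\mathcal D_2$. Since $n^2\le4d$, properties (a) and (d) give $\|A_i\|\le\kappa\sqrt{d/n}$. The sum $\sum\varepsilon_iA_i$ therefore has $V\le\kappa d$, and (5.3) completes the proof. □

## 6. Perspective

For two factors, the powers of $d$ are now determined, but logarithmic gaps remain. Theorems 5.1 and 5.3 differ by a factor $(\ln2d)^{1/3}$, which comes from Lemma 2.4. We do not know whether this factor is necessary, nor whether the logarithm for unconditional bases in Corollary 4.2 is.

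For three or more arbitrary factors, the exponent itself is open. Theorem 5.3 still gives a lower bound of order $d^{1/3}$ for factors with logarithmic constants. The proof of the upper bound relies on a matrix inequality, and extending it would require a substitute for Lemma 5.2 for multilinear forms.

## Appendix

We prove Proposition 5.5. Choose the entries of all the $A_i$, and the coordinates of all the vectors $\sqrt d\,s_\varepsilon$, as independent signs.

**(a)** At unit vectors, the trilinear form $(h,x,y)\mapsto A_h(x,y)$ is 1-sub-Gaussian. By Lemma 2.2, (a) holds with a universal constant $K_0$, with probability at least $9/10$.

**(b)** Condition on matrices satisfying (a). For a fixed $x$, the variables

$$\langle t_\varepsilon,x\rangle=\frac{\langle s_\varepsilon,A_\varepsilon x\rangle}{\sqrt{nd}}$$

are independent and $(K_0|x|/\sqrt d)$-sub-Gaussian. For a set $I$ of at most $m$ sign vectors, apply Lemma 2.2 to the bilinear form

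$$(c,x)\mapsto\sum_{\varepsilon\in I}c_\varepsilon\langle t_\varepsilon,x\rangle .$$

Its total dimension is at most $2d$, and there are at most $2^{nm}\le4^d$ nonempty sets $I$. Taking $u$ equal to a large multiple of $d$ bounds all these forms by a universal constant. The same argument applies to the $s_\varepsilon$. So (b) holds with conditional probability at least $9/10$.

**(c)** Keep the same conditioning. For $|h|=1$, the variable $A_h(e_a,t_\varepsilon)=\langle t_\varepsilon,A_h^\top e_a\rangle$ is $K_0^2$-sub-Gaussian, and $A_h(s_\varepsilon,e_a)$ is $K_0$-sub-Gaussian. Apply Lemma 2.2 to these linear forms in $h\in\mathbb R^n$. There are $2d\cdot2^n\le e^{2n}$ of them, so (c) holds with conditional probability at least $9/10$.

**(d)** Remove the conditioning and write

$$A_i(s_{\varepsilon'},t_\varepsilon)=\frac{\varepsilon_i\langle A_i^\top s_{\varepsilon'},A_i^\top s_\varepsilon\rangle}{\sqrt{nd}}+\frac1{\sqrt{nd}}\sum_{l\ne i}\varepsilon_l\langle A_i^\top s_{\varepsilon'},A_l^\top s_\varepsilon\rangle .$$

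Condition on all the vectors $s_\varepsilon$ and on $A_i$, and suppose that $\|A_i\|_{\rm op}\le K_0\sqrt d$. The first term is then at most $K_0^2\sqrt{d/n}$ in absolute value, and the second is $K_0$-sub-Gaussian. Take a union bound over the $n4^n$ triples $(i,\varepsilon,\varepsilon')$. For $K$ large, the probability that (a) holds with $K_0$ and (d) fails is at most $1/10$.

**(e)** For fixed $\varepsilon$, the coordinates of $\sqrt d\,t_\varepsilon$ are independent normalized Rademacher sums. Hence $|t_\varepsilon|^2$ has mean 1 and variance at most $2/d$. Its average over $\varepsilon$ has the same two properties. By Chebyshev's inequality, (e) fails with probability at most $8/d\le1/10$.

The five properties therefore hold together with probability at least $1/2$. □
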